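\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\expec}{\mathsf{E}}
\newcommand{\EF}{\expec^{\cF}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inner}[2]{\langle #1 , #2 \rangle}

\begin{document}

\title{\bf Loss of growth in nested investment universes}
\author{Claude}
\date{Autonomous unpublished manuscript}
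\maketitle

\begin{abstract}
In a continuous market without portfolio constraints, the growth that an investor loses through filtering is known to increase with the investment universe. We determine when this remains true under convex constraints and bounded jumps, with a constant diffusion matrix and hidden drifts and jump intensities. Of two nested universes, the larger has the larger loss under every information structure if and only if its growth-optimal portfolio determines that of the smaller. Otherwise, some information is worthless in the larger universe and valuable in the smaller. For universes spanned by funds, the condition says that betas do not depend on the choice of risk-neutral model. With three or more assets, it holds for all nested families of funds exactly when prices are continuous. In a continuous market without short sales, it holds for all nested sets of assets exactly when no two assets are positively correlated.
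\end{abstract}

\section*{Introduction}

\subsection*{Discussion and contributions}

An investor who has to infer the dynamics of returns achieves less growth than one who knows them. \citet[\S3.3]{KKR} show that this loss increases with the investment universe. If one family of funds spans another, then it has at least as large a loss, at every instant and whatever the two investors know. This supports dimension reduction without any appeal to a prior or to asymptotics.

Their result concerns continuous prices and funds that can be held in arbitrary amounts. Prices do jump, however, and many investors cannot sell short. We ask which enlargements of the universe still increase the loss in such markets.

We consider finitely many assets, with a constant diffusion matrix and a fixed bounded set of possible jumps. Infinite activity is allowed. The drift and the jump intensities are hidden processes, the latter within constant factors of reference intensities. A \emph{universe} is a closed convex set of portfolios containing the origin. We say that a universe $L$ \emph{dominates} a universe $K\subseteq L$ if its loss is at least that of $K$ under every information structure. There are four contributions.

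First, Theorem~\ref{T:main} shows that $L$ dominates $K$ if and only if the growth-optimal portfolio of $K$ is a function of that of $L$. In particular, suppose that all information which is worthless in $L$ is also worthless in $K$. Then \emph{all} information is worth at least as much in $L$ as in $K$. The comparison of losses therefore holds either with constant one or with no constant at all.

Second, Theorem~\ref{T:funds} makes the condition explicit when both universes are spanned by funds. Domination holds if and only if the betas of the portfolios in $L$ against the funds of $K$ are the same in all risk-neutral models for $L$. Equivalently, the covariation of each fund with each residual can be replicated in $L$. The additional loss is then exactly the loss of an investor who trades only the residuals.

Third, we identify the markets in which reducing the number of funds can never increase the loss (Theorem~\ref{T:markets}). With at least two assets, the whole market dominates every family of funds if and only if it is complete or is a sequence of horse races run at random times. With at least three assets, domination holds for every nested pair of families if and only if prices are continuous. This is a converse to the theorem of \citet{KKR}. If the set of possible jumps has an interior point, then the expected total losses of the different sets of assets can be any nonnegative numbers (Theorem~\ref{T:any}).

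Fourth, we treat constraints in continuous markets. A universe dominates all the universes inside it only if it is a linear subspace or lies on a line (Proposition~\ref{P:linear}). Without short sales, domination is a sign condition on partial covariances. It holds for all nested sets of assets if and only if no two assets are positively correlated (Theorem~\ref{T:long}).

\subsection*{Related literature}

The value of information to a growth-optimal investor goes back to \citet{Kelly}. \citet{BC} bound it by the mutual information, which is its value in a horse race. The complete-market case of Theorem~\ref{T:markets} is a continuous-time counterpart of that bound, and their inequality, in the form \eqref{eq:gibbs}, is one of our tools. \citet{PK} and \citet{AIS} compute the value of information in continuous time for a fixed universe. Growth-optimal portfolios under jumps and constraints are studied by \citet{GK} and \citet{KK}; Lemma~\ref{L:basic}(a) is a special case of that theory.

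For general decision problems with finitely many states, \citet{Whit} shows that a change makes all information more valuable if and only if it adds a convex function to the value function; see also \citet{DL}. With finitely many actions, he shows that the new optimal action must determine the old one. This suffices when one action is added, but he gives a counterexample when several are. The main point of Theorem~\ref{T:main} is that it does suffice for growth-optimal investment, where a continuum of actions is added.

For continuous markets, our condition becomes an identity for iterated metric projections. For cones, this identity appears in the work of \citet{Zar} on differences of projections, which essentially contains that case of Theorem~\ref{T:main}; see also \citet{BBW} and, in order-restricted inference, \citet{WR}. The descent argument in our proof adapts an idea used to compare convex functions through their slopes; see \citet{PSV}.

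\subsection*{Structure of the paper}

Section~\ref{S:market} sets up the market. Section~\ref{S:filter} defines the loss of growth and characterises domination. Section~\ref{S:funds} deals with funds and jumps, and Section~\ref{S:constraints} with constraints in continuous markets. Section~\ref{S:conclusion} concludes. Two technical proofs are in the appendix.

\section{Market and growth optimality}\label{S:market}

Let $R\equiv(R_i;\,i\in I)$ be the cumulative excess returns of $d:=|I|$ assets. The market is described by a symmetric nonnegative definite matrix $c$ and a measure $q$ on $\Real^I\setminus\{0\}$. Under a reference risk-neutral law, $R$ is a L\'evy martingale with diffusion matrix $c$ and L\'evy measure $q$. Throughout, we assume that the support $J\subseteq\Real^I\setminus\{0\}$ of $q$ is bounded, and that\footnote{We write $*$ for transposition. In integrals against $q$, the variable is always $x$.}
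\[
\Sigma:=c+\int xx^*\ud q
\]
is finite and positive definite, so that no asset is redundant. The market is \emph{continuous} if $q=0$.

A \textbf{scenario} is a pair $p=(u,y)$, where $u\in\Real^I$ and $y$ is a positive function on $J$ such that $y$ and $1/y$ are bounded and $y-1\in L^2(q)$. In scenario $p$, the returns have diffusion matrix $c$, jump intensity $y\ud q$, and mean rate
\[
a_p:=cu+\int x(y-1)\ud q.
\]
If $y>0$ holds $q$-a.e.\ but $1/y$ may be unbounded, we speak of a \emph{weak scenario}. By It\^o's formula, the growth rate of a portfolio $\pi\in\Real^I$ is
\[
\gamma_p(\pi):=\pi^*a_p-\frac12\pi^*c\pi+\int\big(\log(1+\pi^*x)-\pi^*x\big)y\ud q,
\]
where $\log s:=-\infty$ for $s\le0$. A \textbf{universe} is a closed convex set $K\subseteq\Real^I$ with $0\in K$. Its maximal growth rate and its growth-optimal portfolio are
\[
g_K(p):=\max_{\pi\in K}\gamma_p(\pi),\qquad \nu_K(p):=\arg\max_{\pi\in K}\gamma_p(\pi).
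\]
An investor who acts on scenario $\bar p$ when the truth is $p$ forgoes growth at rate
\[
D_K(p\,|\,\bar p):=g_K(p)-\gamma_p(\nu_K(\bar p)).
\]

Call $\pi$ \emph{safe} if $1+\pi^*x$ is positive and bounded away from zero on $J$. The safe portfolios form an open convex set $\cS$ containing $0$. If $\gamma_p(\pi)>-\infty$ and $s\in[0,1)$, then $s\pi$ is safe and $\gamma_p(s\pi)\ge s\gamma_p(\pi)$. Hence
\begin{equation}\label{eq:safe}
\sup_{K}\gamma_p=\sup_{K\cap\cS}\gamma_p.
\end{equation}
Optimal portfolios need not be safe. They will be \emph{regular}, by which we mean that $1+\pi^*x>0$ holds $q$-a.e.\ and $\int(\pi^*x)^2/(1+\pi^*x)\ud q<\infty$. For regular $\pi$, the function $1/(1+\pi^*x)$ is $q$-integrable on $\{1+\pi^*x<1/2\}$. We may therefore define
\[
\nabla\gamma_p(\pi):=c(u-\pi)+\int x\Big(\frac{y}{1+\pi^*x}-1\Big)\ud q.
\]
This expression is affine in $p$, and on $\cS$ it is the gradient of $\gamma_p$.

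Differences of scenarios lie in the Hilbert space $\cH:=(\Real^I/\ker c)\times L^2(q)$, with inner product $\inner{(u,y)}{(u',y')}:=u^*cu'+\int yy'\ud q$. For $v\in\Real^I$ and regular $\pi$, set
\[
Tv:=(v,\,v^*x),\qquad p_\pi:=(\pi,\,1+\pi^*x),\qquad \Lambda_\pi:=\big(\pi,\,\log(1+\pi^*x)\big).
\]
Then $p_0$ is the reference scenario, $p_\pi=p_0+T\pi$, and $\norm{Tv}^2=v^*\Sigma v$. The weak scenario $p_\pi$ satisfies $\nabla\gamma_{p_\pi}(\pi)=0$. We call it the scenario \emph{implied} by $\pi$. Finally, the relative entropy rate of two weak scenarios is
\[
\Ent(p'\,|\,p):=\frac12(u'-u)^*c(u'-u)+\int\Big(y'\log\frac{y'}{y}-y'+y\Big)\ud q.
\]

The following facts are proved in \S\ref{A:basic}.

\begin{lemma}\label{L:basic}
Let $K$ be a universe.
\begin{enumerate}
\item[(a)] For a weak scenario $p$, the function $\gamma_p$ is concave, and strictly so where it is finite. For a scenario $p$, it has compact superlevel sets, and $\nu_K(p)$ exists, is unique, and is regular. A regular $\nu\in K$ equals $\nu_K(p)$ if and only if
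\begin{equation}\label{eq:foc}
(\pi-\nu)^*\nabla\gamma_p(\nu)\le0\quad\text{for all regular }\pi\in K.
\end{equation}
\item[(b)] For weak scenarios $p,p'$ and regular $\pi,\nu$, we have $\Lambda_\pi\in\cH$ and
\begin{align}
\gamma_{p'}(\pi)-\gamma_p(\pi)&=\inner{p'-p}{\Lambda_\pi},\label{eq:affine}\\
\gamma_{p'}(\pi)-\gamma_{p'}(\nu)&\le(\pi-\nu)^*\nabla\gamma_p(\nu)+\Ent(p'\,|\,p).\label{eq:gibbs}
\end{align}
\item[(c)] For scenarios $p$ and $\bar p=(\bar u,\bar y)$,
\[
D_K(p\,|\,\bar p)=g_K(p)-g_K(\bar p)-\inner{p-\bar p}{\Lambda_{\nu_K(\bar p)}},
\]
and $0\le D_K(p\,|\,\bar p)\le(1+\norm{1/\bar y}_\infty)\norm{p-\bar p}^2$. In particular, $g_K$ is continuous on the set of scenarios, with derivative $\Lambda_{\nu_K(\bar p)}$ at $\bar p$.
\end{enumerate}
\end{lemma}

\section{Filtering and comparison of losses}\label{S:filter}

\subsection{Framework}

We use two information flows, as in \citet{KKR}. An \textbf{information model} consists of filtrations $\cF\subseteq\cG$, an $\cF$-adapted return process $R$, and a $\cG$-predictable scenario-valued process $p=(u,y)$. Under $\cG$, the process $R$ is a special semimartingale with mean rate $a_p$, diffusion matrix $c$ and jump intensity $y\ud q$. We require that $y$ and $1/y$ be bounded by a constant, and that $\expec\int_0^t\norm{p(s)-p_0}^2\ud s<\infty$ for all $t$. Relations between processes are understood to hold for almost every $(\omega,t)$.

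Write $\EF$ for the $\cF$-predictable projection. The mean rate and the jump intensity are affine in $p$, so the returns follow the scenario $\widehat p:=\EF[p]$ under $\cF$. The rate of \textbf{loss of growth} in a universe $K$ is
\begin{equation}\label{eq:loss}
\lambda_K:=\EF[g_K(p)]-g_K(\widehat p)=\EF\big[D_K(p\,|\,\widehat p)\big]\ge0,
\end{equation}
where the second equality follows from Lemma~\ref{L:basic}(c). For universes $K\subseteq L$, we say that $L$ \textbf{dominates} $K$ if $\lambda_K\le\lambda_L$ in every information model. In this language, the result of \citet{KKR} gives domination whenever $q=0$ and $K\subseteq L$ are linear subspaces.

\begin{exa}[Coin models]\label{E:coin}
Let a fair coin select one of two scenarios $p'$ and $p''$, and let $R$ be a L\'evy process in the selected scenario. Let $\cF$ be generated by $R$, and $\cG$ by $R$ and the coin. The two possible laws of $R$ have the same diffusion matrix. Their L\'evy measures are equivalent and at finite Hellinger distance, and $a_{p'}-a_{p''}-\int x(y'-y'')\ud q$ lies in the range of $c$. These conditions make the laws equivalent on bounded time intervals \citep[Theorem~33.1]{Sato}. The posterior probability $\theta$ of $p'$ thus stays in $(0,1)$, and
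\[
\lambda_K=\theta D_K(p'\,|\,\widehat p)+(1-\theta)D_K(p''\,|\,\widehat p).
\]
If $\nu_K(p')=\nu_K(p'')$, this portfolio is also optimal for $\widehat p$, and $\lambda_K=0$ at all times. If $\nu_K(p')\ne\nu_K(p'')$, then $\nu_K(\widehat p)$ differs from one of them, and $\lambda_K>0$ at all times.
\end{exa}

\subsection{Characterisation of domination}

\begin{thm}\label{T:main}
For universes $K\subseteq L$ in the market of Section~\ref{S:market}, the following statements are equivalent:
\begin{enumerate}
\item[(1)] $L$ dominates $K$.
\item[(2)] In every information model in which $\lambda_L$ vanishes, so does $\lambda_K$.
\item[(3)] For all scenarios $p$ and $p'$, if $\nu_L(p)=\nu_L(p')$ then $\nu_K(p)=\nu_K(p')$.
\item[(4)] For every scenario $p$, with $\ell:=\nu_L(p)$, the portfolio $\nu_K(p)$ maximises $\gamma_{p_\ell}$ over $K$.
\item[(5)] For all scenarios $p$ and $\bar p$, we have $D_K(p\,|\,\bar p)\le D_L(p\,|\,\bar p)$.
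\end{enumerate}
\end{thm}

Condition (4) is a tower property. An investor confined to $K$ may look at the optimal portfolio in $L$, adopt the scenario that it implies, and ignore everything else. Condition (5) is the frequentist form of domination: any estimate $\bar p$ costs less growth in $K$ than in $L$.

The substantial implication is (3)$\Rightarrow$(5), and the idea is as follows. Under (3), both optimal portfolios can be computed in implied scenarios. There the constraint $L$ does not bind, so the entropy bound \eqref{eq:gibbs} is attained in $L$, and it remains an upper bound in $K$. This compares $D_K$ and $D_L$ along one particular direction. Moving in that direction leads to a scenario where $D_L$ vanishes, and by (3) so does $D_K$.

\begin{proof}[Proof of Theorem~\ref{T:main}]
The implication (5)$\Rightarrow$(1) follows from \eqref{eq:loss}, and (1)$\Rightarrow$(2) is clear. Example~\ref{E:coin} gives (2)$\Rightarrow$(3), and strict concavity of $\gamma_{p_\ell}$ gives (4)$\Rightarrow$(3). From now on we assume (3), and prove (4) and (5).

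\emph{Step 1: the tower property.} Fix a scenario $p$, and let $\ell:=\nu_L(p)$ and $k:=\nu_K(p)$. For $t\in(0,1]$, the mixture $p^t:=(1-t)p_\ell+tp$ is a scenario, and $\nabla\gamma_{p^t}(\ell)=t\nabla\gamma_p(\ell)$. By \eqref{eq:foc}, $\nu_L(p^t)=\ell$, so $\nu_K(p^t)=k$. Writing \eqref{eq:foc} for $K$ and $p^t$, and letting $t\downarrow0$, we obtain
\begin{equation}\label{eq:tower}
(\pi-k)^*\nabla\gamma_{p_\ell}(k)\le0\quad\text{for all regular }\pi\in K.
\end{equation}
Now (4) follows from \eqref{eq:safe} and from \eqref{eq:gibbs}, with both weak scenarios equal to $p_\ell$.

\emph{Step 2: comparison in one direction.} Let $\bar p$ be a second scenario, with $\bar\ell:=\nu_L(\bar p)$ and $\bar k:=\nu_K(\bar p)$. By \eqref{eq:gibbs} and \eqref{eq:tower},
\[
\gamma_{p_\ell}(k)-\gamma_{p_\ell}(\bar k)\le\Ent(p_\ell\,|\,p_{\bar\ell}),\qquad
\gamma_{p_{\bar\ell}}(\bar k)-\gamma_{p_{\bar\ell}}(k)\le\Ent(p_{\bar\ell}\,|\,p_\ell).
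\]
Add these inequalities. Using \eqref{eq:affine} on the left and the definition of $\Ent$ on the right, we get
\begin{equation}\label{eq:key}
\inner{T(\ell-\bar\ell)}{\Lambda_k-\Lambda_{\bar k}}\le\inner{T(\ell-\bar\ell)}{\Lambda_\ell-\Lambda_{\bar\ell}}.
\end{equation}

\emph{Step 3: a local form of (5).} Fix scenarios $\bar p$ and $p'$, and write $\Delta:=D_L(\cdot\,|\,\bar p)-D_K(\cdot\,|\,\bar p)$. We claim that $\Delta(\bar p+z)\ge0$ for $z:=s(p'-\bar p)$ and all small $s>0$.

For elements $(u,y)$ of $\cH$ with bounded $y$, define
\[
N(u,y):=u^*cu+\int\frac{y^2}{1+\bar\ell^*x}\ud q.
\]
This quadratic form is finite, because $\bar\ell$ is regular. Since $J$ is bounded, $N(Tv)$ is at least a positive multiple of $v^*\Sigma v$. The set
\[
B:=\{v\in\Real^I:N(z+Tv)\le N(z)\}
\]
is therefore compact. It contains $0$, and $N(Tv)\le4s^2N(p'-\bar p)$ on $B$. Hence, for small $s$, the pair $\bar p+z+Tv$ is a scenario for all $v$ in a neighbourhood of $B$. Fix such an $s$, take $\varepsilon>0$, and let $v_0$ minimise over $B$ the continuous function
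\[
\Theta(v):=\Delta(\bar p+z+Tv)+\varepsilon N(z+Tv).
\]
Set $p:=\bar p+z+Tv_0$, $\ell:=\nu_L(p)$ and $k:=\nu_K(p)$.

Suppose that $\ell\ne\bar\ell$, and differentiate at $v_0$ in the direction $\bar\ell-\ell$. By Lemma~\ref{L:basic}(c) and \eqref{eq:key}, the first term of $\Theta$ has derivative
\[
-\inner{T(\ell-\bar\ell)}{(\Lambda_\ell-\Lambda_{\bar\ell})-(\Lambda_k-\Lambda_{\bar k})}\le0.
\]
The derivative of $N(z+Tv)$ is
\[
-2(\ell-\bar\ell)^*\nabla\gamma_p(\bar\ell)+2(\ell-\bar\ell)^*\nabla\gamma_{\bar p}(\bar\ell)\le-2\big(\gamma_p(\ell)-\gamma_p(\bar\ell)\big)<0.
\]
Here we used \eqref{eq:gibbs}, with both scenarios equal to $p$, for the first summand and \eqref{eq:foc} for the second. A small step in this direction thus stays in $B$ and strictly decreases $\Theta$, which is impossible.

It follows that $\ell=\bar\ell$, and then $k=\bar k$ by (3). Hence $\Delta(p)=0$, and
\[
\Delta(\bar p+z)+\varepsilon N(z)=\Theta(0)\ge\Theta(v_0)\ge0.
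\]
Letting $\varepsilon\downarrow0$ proves the claim.

\emph{Step 4: conclusion.} Let $h$ be the restriction of $g_L-g_K$ to a segment of scenarios. By Step~3 and Lemma~\ref{L:basic}(c), $h$ is continuous and, near each interior point, lies above its tangent at that point. Such a function is convex. Otherwise, $h$ minus one of its chords would have a positive maximum between the ends of that chord. At the leftmost maximiser its tangent would be horizontal, so all nearby points would be maximisers too, a contradiction. Being convex, $h$ lies above its tangents on the whole segment. By Lemma~\ref{L:basic}(c), this is (5).
\end{proof}

\begin{exa}[One fund]\label{E:line}
Let $K\subseteq L$ be intervals on a line through the origin. By concavity, $\nu_K(p)$ is the point of $K$ nearest to $\nu_L(p)$, so (3) holds. Tightening the position limits on a single fund never increases the loss, with or without jumps.
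\end{exa}

\section{Funds in markets with jumps}\label{S:funds}

In this section, universes are linear subspaces, that is, spans of families of funds.

\subsection{Risk-neutral betas}\label{SS:betas}

Fix subspaces $K\subseteq L$. A scenario $p$ is \emph{risk-neutral for $L$} if $v^*a_p=0$ for all $v\in L$. The covariance rate of the returns in scenario $p$ is $\Sigma_p:=c+\int xx^*y\ud q$. Let $\beta_p:L\to K$ be the $\Sigma_p$-orthogonal projection. If the columns of a matrix $f$ form a basis of $K$, then
\[
\beta_p\pi=f(f^*\Sigma_pf)^{-1}f^*\Sigma_p\pi,
\]
so $\beta_p$ records the betas against the funds $f$. The \emph{residuals} are the elements of
\[
W:=\{w\in L:v^*\Sigma w=0\text{ for all }v\in K\}.
\]

\begin{thm}\label{T:funds}
For subspaces $K\subseteq L$, the following statements are equivalent:
\begin{enumerate}
\item[(1)] $L$ dominates $K$.
\item[(2)] $\beta_p$ is the same for all scenarios $p$ that are risk-neutral for $L$.
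\item[(3)] For all $v\in K$ and $w\in W$, there is $m\in L$ such that
\begin{equation}\label{eq:replicate}
cm=0\qquad\text{and}\qquad m^*x=(v^*x)(w^*x),\quad x\in J.
\end{equation}
\item[(4)] $g_L=g_K+g_W$.
\end{enumerate}
In this case, $\lambda_L=\lambda_K+\lambda_W$ in every information model.
\end{thm}

Since $v^*\Sigma w=0$, condition \eqref{eq:replicate} says that the covariation $[v^*R,w^*R]$ is the return of the portfolio $m$. In a continuous market this covariation is zero. With jumps it need not vanish, but it has to be traded. If it is, Yor's formula for the product of two stochastic exponentials shows that the wealth from a fund portfolio, multiplied by the wealth from a residual, is again a wealth process in $L$. Growth rates then add.

We first record a computation. Let $p=(u,y)$ be risk-neutral for $L$, and let $\ell\in L$. For small $\varepsilon$, the pair $p^\varepsilon:=(u+\varepsilon\ell,\,y(1+\varepsilon\ell^*x))$ is a scenario, and for safe $\pi$,
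\[
\nabla\gamma_{p^\varepsilon}(\pi)=a_p+\Big(c+\int\frac{xx^*}{1+\pi^*x}\,y\ud q\Big)(\varepsilon\ell-\pi).
\]
At $\pi=\varepsilon\ell$ this vector annihilates $L$. By the implicit function theorem, it annihilates $K$ at some $\pi\in K$ of the form $\varepsilon\beta_p\ell+o(\varepsilon)$. Thus \eqref{eq:foc} gives
\begin{equation}\label{eq:small}
\nu_L(p^\varepsilon)=\varepsilon\ell,\qquad\nu_K(p^\varepsilon)=\varepsilon\beta_p\ell+o(\varepsilon).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:funds}]
Assume (1), and apply \eqref{eq:small} to both $p$ and $p_0$. The two perturbed scenarios have the same optimal portfolio in $L$. By Theorem~\ref{T:main}, they have the same one in $K$. Hence $\beta_p\ell=\beta_{p_0}\ell$, which is (2).

Assume (2), and fix $v\in K$ and $w\in W$. Set $\zeta:=(0,(v^*x)(w^*x))\in\cH$, and let $Tm$, with $m\in L$, be the orthogonal projection of $\zeta$ on $T(L)$. The second component of $z:=\zeta-Tm$ is bounded, so $p:=p_0+\varepsilon z$ is a scenario for small $\varepsilon>0$. It is risk-neutral for $L$, because $\pi^*a_p=\varepsilon\inner{z}{T\pi}=0$ for $\pi\in L$. Therefore $\beta_pw=\beta_{p_0}w=0$, and
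\[
0=v^*\Sigma_pw=v^*\Sigma w+\varepsilon\inner{z}{\zeta}=\varepsilon\norm{z}^2.
\]
So $cm=0$, and the second identity in \eqref{eq:replicate} holds $q$-a.e. By continuity it holds on $J$. This is (3).

The implication (3)$\Rightarrow$(4) follows from Lemma~\ref{L:factor} and \eqref{eq:safe}. Finally, (4) and \eqref{eq:loss} give $\lambda_L=\lambda_K+\lambda_W\ge\lambda_K$.
\end{proof}

\begin{remark}
If $c$ is positive definite, \eqref{eq:replicate} forces $m=0$. Then $L$ dominates $K$ if and only if funds and residuals never jump together.
\end{remark}

\begin{exa}[A common crash]
Take two assets, with $c=\id$ and $q$ the unit mass at $(-1/2,-1/2)$. For $s>0$, consider the scenario with $u=(s-1,s+1)/2$ and $y=s/2$. The gradient of the growth rate vanishes at $(0,1)$. An investor with access to both assets therefore holds only the second, whatever $s$ is, and loses nothing by not knowing $s$. An investor confined to the first asset holds the proportion $k\in(0,1)$ that solves $s=2k(2-k)/(1-k)$. Any coin model with two values of $s$ gives this investor a strictly positive loss.
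\end{exa}

\subsection{Markets in which fewer funds never lose more}

Call the market \emph{complete} if every scenario that is risk-neutral for $\Real^I$ has $y=1$. Continuous markets are complete in this sense. Call it a \emph{race market} if $c=0$, the set $J$ has $d+1$ points, and $\int x\ud q=0$. In a race market, prices stand still between jumps. Each jump is a horse race on which every fair bet is available, but no bet can be placed on the frequency of the races.

\begin{thm}\label{T:markets}
\begin{enumerate}
\item[(a)] Let $d\ge2$. Then $\Real^I$ dominates all its subspaces if and only if the market is complete or is a race market.
\item[(b)] Let $d\ge3$. Then $L$ dominates $K$ for all subspaces $K\subseteq L$ if and only if the market is continuous.
\end{enumerate}
\end{thm}

\begin{proof}
(a) In a race market, $J$ spans $\Real^I$, so its points satisfy only one linear relation, up to scaling. Every risk-neutral $y$ is therefore constant. In both kinds of market, then, $\Sigma_p$ is a multiple of $\Sigma$ for risk-neutral $p$, and Theorem~\ref{T:funds}(2) holds.

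Conversely, let $\Real^I$ dominate all its subspaces. After a linear change of coordinates, $\Sigma=\id$. Let $r$ be the rank of $c$. Let $\mathcal A$ be the space of functions $x\mapsto m^*x$ on $J$ with $cm=0$, and set $\mathcal B:=\mathcal A+\Real|x|^2$. The products $(v^*x)(w^*x)$ with $v^*w=0$ span the trace-free quadratic forms. By Theorem~\ref{T:funds}(3), applied to lines $K$, these forms belong to $\mathcal A$ when restricted to $J$. So $\mathcal B$ contains all quadratic forms.

A monomial of degree $n\ge3$ is either divisible by some $x_ix_j$ with $i\ne j$, or equals
\[
x_i^n=(x_i^2-x_j^2)\,x_i^{n-2}+(x_ix_j)\,x_jx_i^{n-3},\qquad j\ne i.
\]
In both cases it agrees on $J$ with a form of degree $n-1$. By induction, $\mathcal B$ contains $|x|^2P(x)$ for every polynomial $P$. Such functions take arbitrary values at any finite set of nonzero points. Hence $J=\{x^j\}$ is finite, $\mathcal B$ consists of all functions on $J$, and $|J|\le d-r+1$.

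Suppose that the market is not complete. Take a risk-neutral $(u,y)$ with $y\ne1$, and set $q_j:=q(\{x^j\})$ and $\delta_j:=(y(x^j)-1)q_j$. Then $\sum_j\delta_jx^j=-cu$, so $\delta$ annihilates $\mathcal A$. Being nonzero, it does not annihilate $\mathcal B$. It follows that
\begin{equation}\label{eq:delta}
\sum_j\delta_j\,x^j(x^j)^*=s\,\id,\qquad c=\sum_j\Big(\frac{\delta_j}{s}-q_j\Big)x^j(x^j)^*
\end{equation}
for some $s\ne0$. In particular $J$ spans $\Real^I$, so $r\le1$.

If $r=1$, then $J$ is a basis. By \eqref{eq:delta}, all $\delta_j$ are nonzero and the range of $c$ is spanned by a single $x^j$. As $d\ge2$, this contradicts $\sum_j\delta_jx^j=-cu$.

Thus $c=0$ and $\sum_j\delta_jx^j=0$. So $J$ consists of a basis and one further point, and this is its only linear relation. The further point is not a multiple of a basis vector, since otherwise the first sum in \eqref{eq:delta} would have rank at most one. The matrices $x^j(x^j)^*$ are therefore linearly independent: in this basis, only that of the further point has an off-diagonal entry. Now \eqref{eq:delta} gives $\delta_j=sq_j$ for all $j$. Hence $\int x\ud q=0$, and we have a race market.

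(b) If $q=0$, then $\Sigma_p=\Sigma$ and Theorem~\ref{T:funds}(2) holds. Otherwise, take $x\in J$. Since $\Sigma$ is positive definite, there is a vector $z$, linearly independent of $x$, that lies in $J$ or in the range of $c$. As $d\ge3$, there is a plane $L$ on which $\pi^*z=2\pi^*x$ and on which $\pi^*x$ is not identically zero. Choose $\Sigma$-orthogonal $v,w\in L$ with $s:=(v^*x)(w^*x)\ne0$. If $L$ dominated $\Real v$, the portfolio $m$ of \eqref{eq:replicate} would satisfy $m^*x=s$, and hence $m^*z=2s$. But \eqref{eq:replicate} also gives $m^*z=4s$ if $z\in J$, and $m^*z=0$ if $z$ is in the range of $c$. Both are contradictions.
\end{proof}

\subsection{Arbitrary patterns of loss}

For $S\subseteq I$, let $\Real^S$ be the subspace of portfolios that hold only assets in $S$. In a continuous market, the loss is an increasing function of $S$. With a rich set of jumps, however small and rare they are, the total loss obeys no restriction except nonnegativity.

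\begin{thm}\label{T:any}
Suppose that $J$ has an interior point. For any numbers $\varphi(S)\ge0$, indexed by the nonempty sets $S\subseteq I$, there is an information model with
\[
\expec\int_0^\infty\lambda_{\Real^S}(t)\ud t=\varphi(S)\qquad\text{for all }S.
\]
\end{thm}

\begin{proof}
The $\Sigma$-orthogonal projections on the spaces $\Real^S$ are distinct nonzero linear maps. Choose $\ell$ at which their values are distinct and nonzero. By \eqref{eq:small}, applied to $p_0$ with $L=\Real^I$, there is a scenario $p=(u,y)$ for which the portfolios $\nu_S:=\nu_{\Real^S}(p)$ are safe, distinct and nonzero.

The functions $\psi_{S,i}(x):=x_i/(1+\nu_S^*x)$, for $i\in S\subseteq I$, are bounded on $J$ and belong to $L^2(q)$. We claim that they are linearly independent. Suppose that $\sum_Sb_S^*x/(1+\nu_S^*x)=0$ holds $q$-a.e., with $b_S\in\Real^S$. Then it holds on $J$, and clearing denominators gives a polynomial identity on $\Real^I$. On the hyperplane $\{1+\nu_S^*x=0\}$, this identity reads
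\[
(b_S^*x)\prod_{S'\ne S}(1+\nu_{S'}^*x)=0.
\]
No factor in the product over $S'$ vanishes identically there, so $b_S^*x$ does. The hyperplane misses the origin, and hence $b_S=0$.

Fix $S$. By independence, some linear combination $\delta$ of these functions is orthogonal in $L^2(q)$ to every $\psi_{S',i}$ with $S'\ne S$, but not to every $\psi_{S,i}$. For small $\eta>0$, the pair $p':=(u,y+\eta\delta)$ is a scenario. For $i\in S'$, the $i$th coordinate of $\nabla\gamma_{p'}(\nu_{S'})$ equals $\eta\int\delta\,\psi_{S',i}\ud q$. So $p$ and $p'$ have the same optimal portfolio in $\Real^{S'}$ exactly when $S'\ne S$. In their coin model, $\Real^S$ has a strictly positive loss and all other $\Real^{S'}$ have none.

The expected loss of $\Real^S$ up to time $t$ in this model is continuous and strictly increasing in $t$, and starts from zero. Hence $\varphi(S)$ is a finite sum of its values. Run independent coin models for the corresponding lengths of time, one after another, and do so for every $S$. After the last one, use the known scenario $p_0$. By independence the expected losses add up, which gives the result.
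\end{proof}

\section{Constraints in continuous markets}\label{S:constraints}

In this section $q=0$. A scenario is then a vector $u$, which is the unconstrained growth-optimal portfolio. Moreover, $\nu_K(u)=\Pi_Ku$, where $\Pi_K$ is the nearest-point projection on $K$ for the inner product $u^*cu'$. By Theorem~\ref{T:main}(4),
\begin{equation}\label{eq:iterated}
L\text{ dominates }K\quad\Longleftrightarrow\quad\Pi_K\circ\Pi_L=\Pi_K.
\end{equation}

\subsection{General constraints}

\begin{proposition}\label{P:linear}
In a continuous market, a universe $L$ dominates every universe contained in it if and only if $L$ is a linear subspace or lies on a line.
\end{proposition}

\begin{proof}
For a subspace, the identity in \eqref{eq:iterated} follows from Pythagoras' theorem. Lines are covered by Example~\ref{E:line}.

Otherwise, the span $V$ of $L$ has dimension at least two, and $L\ne V$. We work in $V$. Since $V\setminus\{0\}$ is connected, $L$ has a boundary point $\ell\ne0$. Let $n\in V\setminus\{0\}$ be an outer normal there, so that $\Pi_L(\ell+n)=\ell$. Choose an interior point $z$ of $L$, close to $\ell/2$, such that $z^*c(\ell-z)>0$ and $\ell-z$ is not parallel to $n$. Then
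\[
K:=\{\pi\in L:(\pi-z)^*c(\ell-z)\le0\}
\]
is a universe that coincides with a half-space near $z$. The points of $V$ that $\Pi_K$ maps to $z$ form the ray from $z$ through $\ell$. Hence $\Pi_K\ell=z\ne\Pi_K(\ell+n)$, and the identity in \eqref{eq:iterated} fails.
\end{proof}

\subsection{No short sales}

Let $\Real^S_+$ be the cone of nonnegative portfolios in $\Real^S$. For $U\subseteq I$ and $i,j\notin U$, the partial covariance of assets $i$ and $j$ given the assets in $U$ is
\[
c_{ij\cdot U}:=c_{ij}-c_{iU}\,c_{UU}^{-1}\,c_{Uj},\qquad\text{with }c_{ij\cdot\emptyset}:=c_{ij}.
\]

\begin{thm}\label{T:long}
In a continuous market, let $S\subseteq S'\subseteq I$. Then $\Real_+^{S'}$ dominates $\Real_+^S$ if and only if
\begin{equation}\label{eq:partial}
c_{ij\cdot U}\le0\qquad\text{for all }U\subseteq S,\ i\in S\setminus U,\ j\in S'\setminus S.
\end{equation}
This holds for all pairs $S\subseteq S'$ if and only if $c_{ij}\le0$ for all $i\ne j$.
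\end{thm}

Intuitively, a new asset that resembles an old one may displace it from the portfolio. Small errors about the return of the displaced asset then stop being costly. Condition \eqref{eq:partial} rules this out, by making each new asset a hedge for each old one.

\begin{proof}[Proof of Theorem~\ref{T:long}]
Both optimal portfolios depend only on the coordinates of $cu$ in $S'$, and these are arbitrary. By Theorem~\ref{T:main}(3), we may thus assume $S'=I$. Write $K:=\Real^S_+$ and $L:=\Real_+^I$.

For $\ell\in L$, we have $\Pi_Lu=\ell$ if and only if $cu=c\ell-n$ for some $n\ge0$ that vanishes on $\supp\ell$. The point $k=\Pi_K\ell$ is characterised in $K$ by
\begin{equation}\label{eq:kkt}
(c(\ell-k))_i\le0\ \text{ for }i\in S,\qquad\text{with equality for }i\in\supp k.
\end{equation}
Consequently, $\Pi_Ku=k$ if and only if $n$ vanishes on $\supp k$. By \eqref{eq:iterated}, domination is equivalent to
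\begin{equation}\label{eq:support}
\supp(\Pi_K\ell)\subseteq\supp\ell\qquad\text{for all }\ell\in L.
\end{equation}
We shall also use the following identity. If $k$ is supported in $U$ and $c(\ell-k)$ vanishes on $U$, then eliminating the coordinates in $U$ gives
\begin{equation}\label{eq:schur}
(c(\ell-k))_i=\sum_{j\notin U}c_{ij\cdot U}\,\ell_j,\qquad i\notin U.
\end{equation}

Assume \eqref{eq:support}, and take $U,i,j$ as in \eqref{eq:partial}. Let $\ell$ have coordinates $1$ on $U$, $\varepsilon$ at $j$, and $0$ elsewhere. For small $\varepsilon>0$, continuity of $\Pi_K$ shows that $\supp(\Pi_K\ell)$ contains $U$. By \eqref{eq:support} it equals $U$. Then \eqref{eq:kkt} and \eqref{eq:schur} give $\varepsilon c_{ij\cdot U}\le0$.

Conversely, assume \eqref{eq:partial}. Fix $\ell\in L$ and set $A:=S\cap\supp\ell$. For $t\in[0,1]$, obtain $\ell(t)$ from $\ell$ by multiplying the coordinates outside $S$ by $t$. Let $k(t)$ be the projection of $\ell(t)$ on $\Real^A_+$. For $i\in S\setminus A$, the function $\rho(t):=(c(\ell(t)-k(t)))_i$ is continuous, and $\rho(0)=0$. By \eqref{eq:schur} with $U=\supp k(t)$, it agrees at each $t$ with one of finitely many affine functions, whose slopes are $\sum_{j\notin S}c_{ij\cdot U}\ell_j\le0$. So $\rho$ is nonincreasing, and $\rho(1)\le0$. Thus $k(1)$ satisfies \eqref{eq:kkt} and equals $\Pi_K\ell$, which proves \eqref{eq:support}.

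For the last statement, necessity follows by taking $S=\{i\}$ and $U=\emptyset$. Sufficiency follows by induction on $|U|$, from $c_{ij\cdot U\cup\{h\}}=c_{ij\cdot U}-c_{ih\cdot U}\,c_{hj\cdot U}/c_{hh\cdot U}$.
\end{proof}

\begin{exa}[An index fund]
The failure also occurs with Gaussian priors. In the constant-covariance Bayesian model of \citet[\S3.4]{KKR}, the conditional law of $u$ is Gaussian with some mean $\widehat u$ and covariance $c^{-1}/O$, where $O$ is the total observation time. A subspace of dimension $n$ then has loss rate $n/(2O)$.

Let assets $1,\dots,n$ be uncorrelated with unit variance. Let asset $0$ track their average up to independent noise, so that $c_{0i}=1/n$ for $i\ge1$ and $c_{00}=1+1/n$. Fix $\widehat u=(1,-\eta,\dots,-\eta)$ with $0<\eta<1/n$, and forbid short sales. Without asset $0$, the optimal portfolio at $\widehat u$ holds $1/n-\eta>0$ in each asset. With it, the optimal portfolio holds only asset $0$, and the marginal growth of each other asset is $-\eta n/(n+1)<0$.

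Near $\widehat u$, the two maximal growth rates therefore agree with those of subspaces of dimensions $n$ and $1$. Both grow at most quadratically in $u$, so the Gaussian tails contribute $o(1/O)$. As $O\to\infty$ with $\widehat u$ fixed, the loss rates are asymptotic to $n/(2O)$ and $1/(2O)$. In this limit, adding the index fund divides the loss by $n$.
\end{exa}

\section{Conclusion}\label{S:conclusion}

In the markets considered here, a larger universe always loses at least as much growth to filtering as a smaller one exactly when its optimal portfolio determines that of the smaller. For funds, this amounts to uniqueness of risk-neutral betas. It is automatic for continuous prices, but common jumps can destroy it. Without short sales, positive correlation has the same effect even when prices are continuous. Whether dimension reduction lowers the cost of estimation then depends on what the investor does not know.

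We have assumed bounded jumps and logarithmic utility throughout. Unbounded jumps and other utilities remain to be studied, as does an explicit analogue of \eqref{eq:partial} for markets with jumps.

\appendix

\section{Technical results}

\subsection{Proof of Lemma~\ref{L:basic}}\label{A:basic}

We begin with (b). For $s>-1$, both $\log^2(1+s)$ and $s-\log(1+s)$ lie between $0$ and $s^2/(1+s)$. So for regular $\pi$, we have $\Lambda_\pi\in\cH$ and $\gamma_p(\pi)$ is finite, and \eqref{eq:affine} follows from the definitions. Set $e:=\pi-\nu$ and $r:=(1+\pi^*x)/(1+\nu^*x)$. Then
\begin{align*}
&\gamma_{p'}(\pi)-\gamma_{p'}(\nu)-e^*\nabla\gamma_p(\nu)\\
&\qquad=e^*c(u'-u)-\frac12e^*ce+\int\big(y'\log r-y(r-1)\big)\ud q.
\end{align*}
The first two terms on the right are maximal at $e=u'-u$, and the integrand is maximal at $r=y'/y$. This gives \eqref{eq:gibbs}.

For (a), concavity is clear, and it is strict because $\Sigma$ is positive definite and $y>0$. Fatou's lemma shows that $\gamma_p$ is upper semicontinuous. Let $p$ be a scenario. If a superlevel set were unbounded, $\gamma_p$ would be bounded below on a ray $\{tv:t\ge0\}$ with $v\ne0$. This forces $cv=0$ and $v^*x\ge0$ on $J$. But then monotone convergence gives
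\[
\lim_{t\to\infty}\frac{\gamma_p(tv)}{t}=v^*a_p-\int(v^*x)\,y\ud q=-\int v^*x\ud q\in[-\infty,0),
\]
a contradiction. So there is a unique maximiser $\nu$ over $K$. As $\gamma_p(\nu)\ge0$, we have $1+\nu^*x>0$ $q$-a.e.

Let $\pi\in K$ satisfy $\gamma_p(\pi)>-\infty$. Along $\nu+t(\pi-\nu)$, the difference quotients of the integrand in $\gamma_p$ are integrable at $t=1$ and increase as $t\downarrow0$. Optimality and monotone convergence yield
\[
(\pi-\nu)^*(a_p-c\nu)-\int\frac{((\pi-\nu)^*x)(\nu^*x)}{1+\nu^*x}\,y\ud q\le0.
\]
Since $1/y$ is bounded, the choice $\pi=0$ shows that $\nu$ is regular. The left-hand side then equals $(\pi-\nu)^*\nabla\gamma_p(\nu)$, which proves \eqref{eq:foc}. Conversely, let a regular $\nu\in K$ satisfy \eqref{eq:foc}. Then \eqref{eq:gibbs}, with $p'=p$ and $\pi=\nu_K(p)$, shows that $\nu$ is the maximiser.

The identity in (c) follows from \eqref{eq:affine}. By \eqref{eq:gibbs} and \eqref{eq:foc}, $D_K(p\,|\,\bar p)\le\Ent(p\,|\,\bar p)$. The stated bound follows from $y\log(y/\bar y)-y+\bar y\le(y-\bar y)^2/\bar y$. \qed

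\subsection{An auxiliary lemma for \S\ref{SS:betas}}

\begin{lemma}\label{L:factor}
Under condition (3) of Theorem~\ref{T:funds}, there is a map $\Psi$ from $(K\cap\cS)\times(W\cap\cS)$ onto $L\cap\cS$ such that
\[
\gamma_p(\Psi(v,w))=\gamma_p(v)+\gamma_p(w)\qquad\text{for every scenario }p.
\]
\end{lemma}

\begin{proof}
Since $T$ is injective, the portfolio $m=m(v,w)$ of \eqref{eq:replicate} is unique, and hence bilinear in $(v,w)$. Define $\Psi(v,w):=v+w+m(v,w)$. Then
\begin{equation}\label{eq:product}
c\Psi(v,w)=c(v+w),\qquad1+\Psi(v,w)^*x=(1+v^*x)(1+w^*x),\quad x\in J.
\end{equation}
For safe $v$ and $w$, it follows that $\Psi(v,w)$ is safe, that $\Lambda_{\Psi(v,w)}=\Lambda_v+\Lambda_w$ in $\cH$, and that
\[
\gamma_{p_0}(\Psi(v,w))=\gamma_{p_0}(v)+\gamma_{p_0}(w)-v^*\Sigma w=\gamma_{p_0}(v)+\gamma_{p_0}(w).
\]
By \eqref{eq:affine}, this identity extends to every scenario. It remains to show that the image of $\Psi$ is open and closed in the connected set $L\cap\cS$.

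Suppose that the derivative of $\Psi$ at a safe pair $(v,w)$ annihilates $(v',w')\in K\times W$. Differentiating \eqref{eq:product} gives $cw'=-cv'$, as well as $(w'^*x)(1+v^*x)=-(v'^*x)(1+w^*x)$ on $J$. Hence
\[
0=v'^*\Sigma w'=-v'^*cv'-\int(v'^*x)^2\,\frac{1+w^*x}{1+v^*x}\ud q.
\]
So $Tv'=0$, and then $Tw'=0$. The derivative is therefore injective. Since $\dim K+\dim W=\dim L$, the image is open by the inverse function theorem.

Now let $\Psi(v_n,w_n)\to\ell\in L\cap\cS$. Then $\gamma_{p_0}(v_n)+\gamma_{p_0}(w_n)$ converges to the finite number $\gamma_{p_0}(\ell)$. As $\gamma_{p_0}\le0$, both summands are bounded below. By Lemma~\ref{L:basic}(a), a subsequence of $(v_n,w_n)$ converges to some $(v,w)$. The functions $1+v^*x$ and $1+w^*x$ are nonnegative and bounded on $J$, and their product $1+\ell^*x$ is bounded away from zero. So $v$ and $w$ are safe, and $\Psi(v,w)=\ell$.
\end{proof}

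\end{document}
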